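# Cosine Rollout Filtering Attains Its Worst-Case Error on Typical Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Cosine rollout filtering keeps the subset of responses whose gradient is best aligned with that of the full group. A recent theorem shows that this rule has no finite approximation factor for gradient reconstruction, using a group of sixteen responses that occurs with probability about $10^{-6}$. We determine the exact asymptotic worst case on typical groups. For every pass rate, retention ratio, and nondegenerate score bound, we identify the interval of scales that an aligned subset can have. Each scale in it is forced, to any accuracy, by a fixed three-parameter softmax policy, with probability at least $1-\delta$ at every sufficiently large group size $n$. Suppose the population gradient has unit norm, scores have norm at most $G$, and the retention ratio is at most the probability of the rarer reward. The worst-case squared relative error is then $\max\{1,(aG-1)^2\}$, where $a\approx1$ accounts for the advantage stabilizer. On the same groups, the best subset has error $O(n^{-2})$. We also show that isotropic noise can make approximate cosine maximizers overshoot by the inverse retention ratio.

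## 1 Introduction

In reinforcement learning with verifiable rewards (RLVR), GRPO estimates a policy gradient from a group of responses to one prompt (Shao et al., 2024). Filtering methods save computation by training on only $k$ of the $n$ responses (Lin et al., 2025; Xu et al., 2026). The fidelity of a retained subset $S$ to the full group $F$ is measured by $R(S)=\|g_S-g_F\|^2/\|g_F\|^2$.

Anonymous (2027), which we call the source paper, compares a cosine maximizer $C$ with an error minimizer $S_\star$. Its Theorem 1 constructs, for each $0<t\le1$, a fourteen-parameter policy and a group with $n=16$, $k=8$, $R(C)=4$, and $R(S_\star)\le t^2/16$. That group contains each of sixteen responses exactly once, so its probability is $16!/16^{16}\approx1.1\times10^{-6}$. This leaves room for a positive result. As groups grow, most subset gradients concentrate around the reference, and one might expect the best-aligned subset to do so too.

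Our question is: *how large can the error of cosine selection remain when the policy is fixed and the group is sampled from it?* The answer is that sampling gives no protection beyond the score bound itself.

The paper has three results:

- **The exact worst case on typical groups.** We characterize all limiting scales of cosine selection and realize each of them with a three-parameter policy (Theorem 2). This gives matching upper and lower error bounds, independent of tie-breaking (Corollary 3).
- **Frequent failure at the original budget.** At $16\to8$ retention, the approximation factor is unbounded on an event of probability above $0.49$ (Proposition 1).
- **A scale law under isotropic noise.** In a signal-plus-noise model, every nearly optimal subset has norm ratio close to $n/k$ (Theorem 4).

Table 1: **Lower bounds for cosine selection.** The constant $W$ is defined in Corollary 3.

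| | Source Theorem 1 | Proposition 1 | Theorem 2 |
|---|---|---|---|
| Retention | $16\to8$ | $16\to8$ | any ratio, all large $n$ |
| Pass rate | $1/2$ | $1/2$ | any |
| Certified probability | $\approx1.1\times10^{-6}$ | $>0.49$ | $\ge1-\delta$ |
| $R(C)$ | $4$ | $>0.01$ | $\ge W-\delta$, with $W$ optimal |
| $R(S_\star)$ | $\le t^2/16$ | $\le t^2/2$ | $O(n^{-2})$ |
| Parameters | $14$ | $4001$ | $3$ |

## 2 Related Work

**Rollout filtering.** CPPO and PODS select responses from advantage and reward statistics (Lin et al., 2025; Xu et al., 2026). The closest work is the source paper, whose model, error metric, and softmax realization we adopt. Besides its counterexample, it finds the minimax risk of reward-only selection (its Theorem 3) and bounds cosine error when all candidate norms are near the reference norm (its Theorem 6). Those results condition on the group. Ours include the randomness of sampling.

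**Direction and scale.** GradAlign and GeoAlign use directional criteria for downstream utility and stability (Yang et al., 2026; Zhou et al., 2026). Campbell and Broderick (2018) show that coreset construction with a free scalar weight reduces to cosine maximization. They also expose scale error using orthogonal vectors, a device we reuse in Proposition 1 and Theorem 4. Zhai and Wang (2026) observe that removing zero-advantage groups inflates the gradient norm. We study the scale that cosine maximization itself selects when no rescaling follows.

**Random vectors and arithmetic.** Gradient matching (Killamsetty et al., 2021) and random vector balancing (Turner et al., 2020) minimize a distance. To control the minimizer of an angle, we combine three classical tools. Integer matrices represent multiplication by algebraic integers (Latimer and MacDuffee, 1933). The arguments of Dirichlet and Liouville control approximation by algebraic numbers (Cassels, 1957). A sieve over primes shows that random counts are usually coprime, as for visible points of random walks (Cilleruelo et al., 2015; Liu et al., 2022).

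## 3 Preliminary Study: Failure Is Common at Sixteen Responses

Is an exceptional group needed at the source paper's budget? Give all failures the same score. Give each success a common signal plus a small orthogonal perturbation. Cosine selection then keeps as many successes as it can, which changes the reward normalization.

**Proposition 1** (Frequent failure at $16\to8$). *For every advantage stabilizer $\varepsilon>0$ and $0<t\le1$, there is a one-token linear-softmax policy with pass rate $1/2$ and score norms bounded independently of $t$ with the following property. With probability above $0.49$, every cosine maximizer has $R(C)>1/100$, while $0<R(S_\star)\le t^2/2$.*

Appendix B.1 gives the proof. The ratio is unbounded here, but the certified error is small and the argument uses distinct successful responses. A fixed finite policy repeats its responses as $n$ grows. Reaching the largest possible error in that regime requires a different construction.

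## 4 Method

### 4.1 Sampled groups and their gradients

A finite policy assigns each response a positive probability, a reward $q\in\{0,1\}$, and a score gradient $z\in\mathbb R^d$, with $\mathbb Ez=0$. The group $F$ consists of $n$ independent draws. We retain $k=\lfloor\kappa n\rfloor$ of them, for fixed $\kappa\in(0,1)$.

Let $\mu_S$ and $\sigma_S=\sqrt{\mu_S(1-\mu_S)}$ be the reward mean and standard deviation in $S$. Let $\bar z_S^+$ and $\bar z_S^-$ be the mean scores of its successes and failures. With recomputed advantages and stabilizer $\varepsilon>0$,

$$
g_S=\frac1{|S|}\sum_{i\in S}\frac{q_i-\mu_S}{\sigma_S+\varepsilon}z_i
=\psi(\mu_S)(\bar z_S^+-\bar z_S^-),
\qquad
\psi(u)=\frac{u(1-u)}{\sqrt{u(1-u)}+\varepsilon}.
\tag{1}
$$

Constant-reward subsets have $g_S=0$. The maximum of $\psi$ is $\psi(1/2)=a/2$, where $a=(1+2\varepsilon)^{-1}$. A *cosine maximizer* minimizes the angle to $g_F$ among size-$k$ subsets with nonzero gradient. The subset $S_\star$ minimizes $R$ over all size-$k$ subsets.

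By Equation (1), translating all scores changes no gradient. Multiplying them by a positive constant changes no angle or relative error. We may therefore specify *raw scores* and center and rescale them afterwards. As in Appendix D.2 of the source paper, centered vectors $z_j$ are the scores at $\theta=0$ of the linear-softmax policy $\pi_\theta(j)\propto\pi_j\exp(\theta^{\mathsf T}z_j)$.

### 4.2 Scales permitted by a score bound

Let $\mathcal P(p,G)$ contain the finite policies, of any dimension, with pass rate $p\in(0,1)$, score norms at most $G$, and a population gradient

$$e=\psi(p)\big(\mathbb E[z\mid q=1]-\mathbb E[z\mid q=0]\big)$$

of unit norm. Since scores are centered, the two conditional means are $m_+e$ and $-m_-e$, where

$$\Delta=1/\psi(p),\qquad m_+=(1-p)\Delta,\qquad m_-=p\Delta.$$

The class is empty if $G<\max(m_+,m_-)$. We assume $G>\max(m_+,m_-)$.

A subset with reward mean $u$ asymptotically retains fractions

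$$\alpha(u)=\frac{\kappa u}{p},\qquad \gamma(u)=\frac{\kappa(1-u)}{1-p}$$

of the successes and failures. Suppose its two class means have components $x$ and $-w$ along $e$. Both retained and discarded responses obey the score bound. Accordingly, call $(u,x,w)\in[0,1]\times[-G,G]^2$ *admissible* if

$$
|m_+-\alpha(u)x|\le(1-\alpha(u))G,
\qquad
|m_--\gamma(u)w|\le(1-\gamma(u))G.
\tag{2}
$$

These inequalities imply $\alpha(u),\gamma(u)\le1$. Define

$$\mathcal I=\{\psi(u)(x+w):(u,x,w)\text{ admissible}\}\cap[0,\infty).\tag{3}$$

The feasible values of $u$ form an interval. For each of them, the admissible pairs form a convex set containing $(m_+,m_-)$. Hence $\mathcal I$ is a compact interval. Taking $u=p$ shows that $1$ lies in its interior.

### 4.3 Every permitted scale can be forced

**Theorem 2** (Limiting scales of cosine selection). *Fix $\varepsilon>0$, $p,\kappa\in(0,1)$, and $G>\max(m_+,m_-)$.*

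*(a) For every $r\in\mathcal I$ and $\delta\in(0,1)$, there are a three-parameter linear-softmax policy in $\mathcal P(p,G)$ and constants $K,n_0$ with the following property. For every $n\ge n_0$, with probability at least $1-\delta$,*

$$
\|g_C-rg_F\|\le\delta\|g_F\|\ \text{ for every cosine maximizer }C,
\qquad R(S_\star)\le K/n^2.
$$

*(b) For every $\delta>0$, with probability tending to one uniformly over $\mathcal P(p,G)$, every cosine maximizer satisfies $\min_{r\in\mathcal I}\|g_C-rg_F\|\le\delta\|g_F\|$.*

*(c) If $\kappa\le\min(p,1-p)$, then $\mathcal I=[0,aG]$.*

**Proof sketch.** Split the successes into blocks with two types each, and let $N_b\in\mathbb Z^2$ count the types in block $b$. Choose an integer matrix $T$ such that retaining $TN_b$ successes gives the desired composition. Two score coordinates are built from a left eigenvector of $T$, so this choice multiplies their sums by exactly the eigenvalue $\tau$. With high probability, the only other counts aligned in these two coordinates are $0$, $N_b$, and $N_b-TN_b$. The first gives a zero gradient, and the remaining score coordinate rules out the other two. For $TN_b$, that coordinate can be tuned to an arbitrarily high polynomial precision, so every maximizer uses these counts. Appendices A and B.2–B.3 give the full proof.

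## 5 Consequences

### 5.1 Q1: What is the exact worst-case error?

**Corollary 3** (Matching error bounds). *Let $W=\max_{r\in\mathcal I}(r-1)^2>0$ and $\delta\in(0,1)$. Some fixed three-parameter policy in $\mathcal P(p,G)$ has, for all large $n$ and with probability at least $1-\delta$,*

$$R(C)\ge W-\delta\ \text{ for every cosine maximizer},\qquad R(S_\star)=O(n^{-2}).$$

*Conversely, every maximizer has $R(C)\le W+\delta$ with probability tending to one, uniformly over the class. If $\kappa\le\min(p,1-p)$, then*

$$W=\max\{1,(aG-1)^2\}.$$

This follows from Theorem 2 because $\|g_C-rg_F\|\le\delta'\|g_F\|$ implies $\big|\sqrt{R(C)}-|r-1|\big|\le\delta'$.

The source construction has $p=\kappa=1/2$ and $aG\to3$ as $t\to0$. Its error $4$ is thus the asymptotic worst case at that score bound, and it can be approached on all but a $\delta$ fraction of groups. The approximation factor now diverges at least as fast as $n^2$ under a single policy.

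By comparison, sampling proportionally within the reward classes has error $O(1/n)$ in probability and reads no gradients (Appendix B.3). A constant learning-rate correction cannot close this gap. When $\mathcal I=[0,aG]$, the choice $r=0$ shows that every constant multiple of $g_C$ has worst-case error at least $1$.

### 5.2 Q2: Does scale bias require exact maximization?

The extremal policy separates candidates by angles that are polynomially small in $n$. A simpler model gives a bias that survives a constant relative error in the optimized angle.

Let $\Xi$ be a finitely supported real random variable with mean $1$. Assume that some function $f$ with values in $[0,1]$ satisfies

$$\mathbb Ef(\Xi)=\kappa,\qquad \mathbb E[\Xi f(\Xi)]=1.\tag{4}$$

Thus a $\kappa$ fraction of the responses can carry the whole signal. For example, take $\kappa=1/2$ and the source paper's equiprobable levels $3$ and $-1$, with $f(3)=3/4$ and $f(-1)=1/4$.

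**Theorem 4** (Overshoot under isotropic noise). *Fix $t>0$ and assume (4). Let a response have raw score $(2q-1)\Xi e_0+te_j$, where $e_0,e_1,\dots$ are orthonormal. Here $q,\Xi,j$ are independent, $q$ is fair, and $j$ is uniform on $\{1,\dots,M_n\}$ with $M_n/n^2\to\infty$. There is $K=K(\kappa,\varepsilon)$ such that the following holds for every sufficiently small fixed $\eta>0$. With probability tending to one, every size-$k$ subset whose angle to $g_F$ is at most $1+\eta$ times the minimum satisfies*

$$\left|\frac{\|g_S\|}{\|g_F\|}-\frac1\kappa\right|\le K\sqrt\eta.$$

*Moreover, $R(C)\to(1/\kappa-1)^2$ and $R(S_\star)\to0$ in probability.*

**Proof sketch.** In a reward-balanced subset, each retained noise coordinate has about $n/k$ times its full-group weight. The best alignment amplifies the signal by the same factor (Appendix B.4).

### 5.3 Q3: What limits further strengthening?

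The exceptional probability in Theorem 2(a) cannot in general tend to zero for a fixed finite policy.

**Proposition 5** (Even groups). *For a policy with $m$ responses and $n=2k$, some size-$k$ subset has $g_S=g_F$ with probability at least $2^{1-m}$.*

When $g_F\ne0$, such a subset is a cosine maximizer with zero error (Appendix B.5). One parameter is also insufficient for Theorem 2(a), since all positively aligned candidates then tie. We leave the two-parameter case open.

Theorem 2 is asymptotic, and its proof gives a very large $n_0$. Only Proposition 1 gives a lower bound at sixteen responses. All our results concern binary rewards and a frozen policy.

## 6 Conclusion

Cosine rollout filtering is statistically inconsistent for gradient reconstruction. Its possible limiting scales are exactly those allowed by the score bound and the retention budget, and three-parameter policies realize all of them to any accuracy. Larger groups therefore do not remove the need to control gradient magnitude.

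### AI use statement

An AI system derived the results and wrote this paper. The proofs have not been machine-checked, and no experiments were run.

# Appendix

Throughout, $H$ and $L=n-H$ count successes and failures in $F$. The corresponding counts in a subset are $h$ and $\ell$.

## A Technical Details

### A.1 An integer matrix with prescribed action

**Lemma 6** (Quadratic multiplier). *Let $\alpha\in(0,1)$, $\tau_0\in\mathbb R\setminus\mathbb Z$, and $\eta>0$. There are a rational $\tilde\alpha\in(0,1)$ with $|\tilde\alpha-\alpha|<\eta$ and a matrix $T\in\mathbb Z^{2\times2}$ such that:*

1. *$T(\tilde\alpha,1-\tilde\alpha)^{\mathsf T}=(f_A\tilde\alpha,f_B(1-\tilde\alpha))^{\mathsf T}$, where $1-\eta<f_A<1$ and $0<f_B<\eta$.*
2. *$T$ has a real irrational eigenvalue $\tau$ with $|\tau-\tau_0|<\eta$.*
3. *$T$ is not a scalar matrix modulo any prime.*

*Proof.* Take a large prime $M$, and put $M_1=\lfloor\alpha M\rfloor$, $M_2=M-M_1$, and $\tilde\alpha=M_1/M$. The vector $b_1=(M_1,M_2)$ has coprime entries, so it extends to a basis $b_1,b_2$ of $\mathbb Z^2$. Write $(M_1-1,1)=t_{11}b_1+t_{21}b_2$. Since $M_2>1$, we have $t_{21}\ne0$.

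Let $T$ have matrix $(t_{ij})$ in this basis. For any integers $t_{12},t_{22}$, property 1 holds with $f_A=1-1/M_1$ and $f_B=1/M_2$. Now let $t_{22}\to\infty$, choosing

$$t_{12}\equiv1\pmod{|t_{21}|},\qquad t_{12}=t_{22}(t_{11}-\tau_0)/t_{21}+O(1).$$

The off-diagonal entries are coprime, which gives property 3. For each real $\lambda$,

$$\frac{\det(\lambda I-T)}{t_{22}}=\frac{(\lambda-t_{11})(\lambda-t_{22})-t_{12}t_{21}}{t_{22}}\longrightarrow\tau_0-\lambda.$$

Fix an interval centered at $\tau_0$, of radius below $\eta$, containing no integer. For large $t_{22}$, the characteristic polynomial changes sign on it. The resulting root is an algebraic integer outside $\mathbb Z$, so it is irrational. □

### A.2 Algebraic separation and fine adjustment

We use Liouville's inequality in the following form. Let $y\ne0$ be an algebraic integer in a number field of degree $m$. If all $m$ embeddings of $y$ have modulus at most $M$, then

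$$|y|\ge M^{-(m-1)}.\tag{A.1}$$

Indeed, the product of the embeddings is a nonzero integer. The next lemma is a case of classical transference (Cassels, 1957); we include a direct proof.

**Lemma 7** (Fine adjustment). *Fix an integer $J\ge2$ and $M_0>0$, and put $\rho_j=2^{(j-1)/J}$ for $1\le j\le J$. For all $M\ge1$ and $|y|\le M_0$, there are integers $c_j=O(M)$ with*

$$\Big|y-\sum_jc_j\rho_j\Big|=O(M^{-(J-1)}).$$

*The constants depend only on $J$ and $M_0$.*

*Proof.* The $\rho_j$ are linearly independent over $\mathbb Q$. For $i\ge0$, the $(2^i+1)^J$ sums with coefficients in $\{0,\dots,2^i\}$ are therefore distinct, and they lie in $[0,2J2^i]$. Let $d_i>0$ be the smallest gap between them. The pigeonhole principle and (A.1) give

$$(2J2^i)^{-(J-1)}\le d_i\le2J\,2^{-i(J-1)}.$$

Hence $M_0/d_0$ and all ratios $d_i/d_{i+1}$ are bounded. Divide $y$ with remainder by $d_0$, divide that remainder by $d_1$, and continue through $i=\lfloor\log_2M\rfloor$. All quotients are bounded, and $d_i$ has coefficients of size at most $2^i$. The total coefficients are thus $O(M)$, and the last remainder is $O(M^{-(J-1)})$. □

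### A.3 Divisibility of sampled counts

**Lemma 8** (Coprime counts). *Take $T$ from Lemma 6, put $Q(N)=\det(N,TN)$, and fix $D\ge5$. Partition the successes into $D$ pairs of cells and the failures into two cells, all of fixed positive probability. Let $N_0,\dots,N_{D-1}\in\mathbb Z^2$ be the success counts, and let $L_A$ count the first failure cell. As $n\to\infty$,*

$$\mathbb P\big(\gcd_bQ(N_b)\ne1\big)\le3(4/5)^D+o(1),\qquad \mathbb P\big(L\text{ divides }(n-k)L_A\big)\to0.$$

*Proof.* A binomial law with $m$ trials and a fixed parameter in $(0,1)$ is unimodal, with largest atom $O(m^{-1/2})$. Each superlevel set of its mass function is an interval. An interval of $s$ integers contains at most $s/M+1$ members of a residue class modulo $M$. Integrating over levels shows that any residue class has probability at most

$$1/M+O(m^{-1/2}),\tag{A.2}$$

uniformly in $M$.

**Common prime divisors.** Reveal the $2D$ success counts in order. Given its predecessors, each is binomial with a fixed parameter in $(0,1)$, and its number of trials is the number of unassigned draws. Stop if that number falls below $(1-p)n/2$. Stopping implies $L<(1-p)n/2$, which has probability $o(1)$. Until then, (A.2) holds with an error $\iota_n=O(n^{-1/2})$.

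The form

$$Q(x,y)=T_{21}x^2+(T_{22}-T_{11})xy-T_{12}y^2$$

is nonzero modulo every prime $\varpi$, by property 3. Its zeros modulo $\varpi$ lie on at most two lines through the origin. A line either fixes the first coordinate or determines the second from the first. Given earlier blocks, the probability of completing block $b$ with $\varpi\mid Q(N_b)$ is therefore at most

$$2/\varpi+2\iota_n\le\max\{12/(5\varpi),\,12\iota_n\}.$$

For $\varpi=2$ there are at most three zeros, giving the bound $3(1/2+\iota_n)^2\le4/5$ for large $n$.

Since $T$ has no rational eigenvector, $0<|Q(N_0)|=O(n^2)$ unless $N_0=0$, an event of probability $o(1)$. A union bound over primes up to $O(n^2)$ gives

$$(4/5)^D\Big(1+\sum_{j\ge3}(3/j)^D\Big)+O(n^{2-D/2})+o(1).$$

The sum is at most $1+3/(D-1)<2$, which proves the first claim.

**The failure count.** Put $L'=L/\gcd(L,n-k)$. The second event is $L'\mid L_A$. Given $L\ge(1-p)n/2$, its probability is at most $1/L'+O(n^{-1/2})$ by (A.2). Fix $M$. If also $L'\le M$, then $(n-k)/L$ is a fraction in $(0,2/(1-p)]$ with denominator at most $M$. This confines $L$ to a bounded number of values, whose total probability is $o(1)$. The limit superior is thus at most $1/M$ for every $M$. □

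## B Proofs

### B.1 Frequent failure at sixteen responses

*Proof of Proposition 1.* Use one failure of probability $1/2$ and raw score $0$. Use $4000$ equiprobable successes with raw scores $e_0+te_j$, where the $e_j$ are orthonormal. Consider the event that the sampled successes are distinct and $H\in\{2,4,6,8,10,12\}$. Its probability is at least

$$\frac{2^{15}-1-120-1}{2^{16}}-\frac{120}{4\cdot4000}>0.49.$$

On this event, a mixed-reward subset has $g_S=\psi(h/8)(e_0+t\bar e_S)$, where $\bar e_S$ averages the perturbation directions of its successes. We have $\|\bar e_S\|^2=1/h$ and $\langle\bar e_S,\bar e_F\rangle=\|\bar e_F\|^2=1/H$. The cosine is therefore $\sqrt{(1+t^2/H)/(1+t^2/h)}$, which is maximized exactly at $h=\min(H,7)$.

The projection of $g_C$ onto $g_F$ is $[\psi(h/8)/\psi(H/16)]g_F$. For the six values of $H$, the ratios $\sigma_C^2/\sigma_F^2$ are

$$12/7,\quad4/3,\quad4/5,\quad7/16,\quad7/15,\quad7/12.$$

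In each case $|\sigma_C/\sigma_F-1|>1/10$. Since $\psi=\sigma\cdot\sigma/(\sigma+\varepsilon)$ and both factors increase with $\sigma$, the ratio of $\psi$ values is farther from $1$. Hence $R(C)>1/100$.

A subset with $h=H/2$ has error $t^2/(H+t^2)\le t^2/2$. A subset with zero error would maximize cosine, so none exists. □

### B.2 Forcing a prescribed scale

*Proof of Theorem 2(a).* It suffices to treat a dense set of $r\in\mathcal I$.

**Reduction to interior parameters.** Choose an admissible triple for $r$. If $\psi(u)=0$, replace $(x,w)$ by $(m_+,m_-)$. In all cases we then have $x+w\ge0$.

Move $(x,w)$ slightly toward $(m_+,m_-)$. This gives $x+w>0$ and $|x|,|w|<G$. It also makes the inequalities (2) strict, except when $\alpha(u)=1$ or $\gamma(u)=1$. In those cases $x=m_+$ or $w=m_-$, respectively. Moving $u$ slightly toward $p$ now makes both inequalities strict and gives $0<\alpha(u),\gamma(u)<1$.

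These conditions are open, so we may take $u\ne p$. The map $(q,z)\mapsto(1-q,-z)$ preserves every gradient and sends $(p,u,x,w)$ to $(1-p,1-u,w,x)$. We may therefore assume $u>p$. Write $\alpha=\alpha(u)$ and $\gamma=\gamma(u)$. After one more small perturbation,

$$0<\gamma<\alpha<1,\qquad w\ne m_-,\qquad \tau_0:=\frac{\alpha(x+w)}\Delta\in(0,\infty)\setminus\mathbb Z.$$

**Signal levels.** Put $x_A=x$ and $x_B=(m_+-\alpha x)/(1-\alpha)$. Both lie in $(-G,G)$. For $\beta,\varphi\in(0,1)$ with $\gamma<\beta<\alpha\varphi$, define $w_A,w_B$ by

$$w_B+\beta(w_A-w_B)=m_-,\qquad w_B+\varphi(w_A-w_B)=w.\tag{B.1}$$

Then $w_A\ne w_B$. As $\beta\downarrow\gamma$ and $\varphi\uparrow1$, these levels tend to $w$ and $(m_--\gamma w)/(1-\gamma)$, both in $(-G,G)$. Fix $\beta,\varphi$ so that $|w_A|,|w_B|<G$. They satisfy

$$\gamma\varphi<\beta,\qquad\gamma(1-\varphi)<1-\beta,\qquad\beta<\alpha\varphi.\tag{B.2}$$

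Let $\eta>0$ be small. Below, constants in $O(\eta)$ depend only on the quantities fixed so far. Estimates involving the group hold for $n$ sufficiently large in terms of the entire policy. Constants in bounds involving powers of $n$ may depend on that policy.

**The policy.** Take $\tilde\alpha,T,\tau$ from Lemma 6, with $\tau>0$. Put $v=(v_A,v_B)=(T_{21},\tau-T_{11})$. The characteristic equation gives

$$v\cdot TN=\tau\,v\cdot N\qquad(N\in\mathbb Q^2).\tag{B.3}$$

Since $\tau$ is irrational, $T_{21}\ne0$, and $N\mapsto v\cdot N$ is injective on $\mathbb Q^2$.

Choose $D\ge5$ with $3(4/5)^D<\delta$ and an odd integer $P\ge D^2$. Put

$$\xi=2^{1/P},\qquad\omega_b=(\xi^b,\xi^{Db})\quad(0\le b<D),\qquad J=8P+5.$$

Take $\rho_1,\dots,\rho_J$ from Lemma 7 and set $\rho_0=0$. Each success has a block $b\in\{0,\dots,D-1\}$, a type $A$ or $B$, and a tag $j\in\{0,\dots,J\}$.

| Response | Probability | Raw score in $\mathbb R\times\mathbb R^2$ |
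|---|---|---|
| Success $(b,A,j)$ | $p\tilde\alpha/[D(J+1)]$ | $(x_A+\zeta\rho_j,\ \zeta v_A\omega_b)$ |
| Success $(b,B,j)$ | $p(1-\tilde\alpha)/[D(J+1)]$ | $(x_B+\zeta\rho_j,\ \zeta v_B\omega_b)$ |
| Failure $A$ | $(1-p)\beta$ | $(-w_A,\ 0)$ |
| Failure $B$ | $(1-p)(1-\beta)$ | $(-w_B,\ 0)$ |

Fix $\zeta>0$ so small that every term containing it has norm at most $\eta$. Since $pm_+=(1-p)m_-$, the raw mean score is $O(\eta)$. The raw population gradient is $(1,0,0)+O(\eta)$. All four signal levels lie strictly inside $(-G,G)$. For small $\eta$, centering and normalization therefore give a policy in $\mathcal P(p,G)$. It does not depend on $n$. We continue to compute with raw scores.

**The typical event.** Let $N_b\in\mathbb Z^2$ count the two success types in block $b$, summed over tags. Let $L_A$ count type-$A$ failures. Restrict to groups in which every response frequency is within $n^{-1/4}$ of its probability and

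$$\gcd_bQ(N_b)=1,\qquad L\nmid(n-k)L_A.\tag{B.4}$$

By Chebyshev's inequality and Lemma 8, this event has probability at least $1-\delta$ for all large $n$.

For a mixed-reward subset $S$, let $s_b\in\mathbb Z^2$ be its success counts. Let $\varphi_S$ be the fraction of its failures that have type $A$. Define

$$V(S)=h(\bar z_S^+-\bar z_S^-)=(X(S),\zeta Y(S)).$$

This is a positive multiple of $g_S$. Writing $z_{i,1}$ for the first raw coordinate,

$$X(S)=\sum_{i\in S:\,q_i=1}z_{i,1}+h\big[w_B+\varphi_S(w_A-w_B)\big],\qquad Y(S)=\sum_b(v\cdot s_b)\omega_b.\tag{B.5}$$

We have $X(F)/H=\Delta+O(\eta)$. Also $\|Y(F)\|=\Omega(n)$, because $v\cdot(\tilde\alpha,1-\tilde\alpha)\ne0$ and the $\omega_b$ have positive entries. Finally, Lemma 6 gives

$$TN_b=\big((f_A+o(1))N_{b,A},\ (f_B+o(1))N_{b,B}\big).\tag{B.6}$$

**An almost parallel subset.** Retain $s_b=TN_b$ successes, spread as evenly as possible over tags. By (B.6) this is feasible, and each success response has $\Omega(n)$ retained and $\Omega(n)$ discarded copies. With $\ell=k-h$,

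$$h/H=\alpha+O(\eta),\qquad h/k=u+O(\eta),\qquad\ell/L=\gamma+O(\eta).\tag{B.7}$$

Equation (B.3) gives $Y(S)=\tau Y(F)$ exactly.

Regard $\varphi_S$ temporarily as a real variable. By (B.5), $X(S)/H$ is affine in it, with coefficients within $O(\eta)$ of those of $\alpha[x+w_B+\varphi_S(w_A-w_B)]$. Moreover, $\tau X(F)/H=\alpha(x+w)+O(\eta)$. By (B.1), the equation $X(S)=\tau X(F)$ has a solution $\varphi_S=\varphi+O(\eta)$.

Round this solution to a multiple of $1/\ell$. The first two inequalities in (B.2) show that enough failures of each type are available. We obtain a size-$k$ subset with $X(S)-\tau X(F)=O(1)$.

Among successes of block $0$ and type $A$, exchanging tag $0$ with tag $j$ changes $X(S)$ by $\pm\zeta\rho_j$. It preserves $Y(S)$, $h$, and $\varphi_S$. Apply Lemma 7 to $y=(\tau X(F)-X(S))/\zeta$ with $M=\sqrt n$. The required $O(\sqrt n)$ exchanges are available. Since $(J-1)/2=4P+2$, they yield

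$$V(S)=\tau V(F)+O(n^{-4P-2}).$$

This subset has angle $O(n^{-4P-3})$ to $g_F$. Every cosine maximizer $C$ does at least as well. As $\|V(C)\|$ and $\|V(F)\|$ are $O(n)$,

$$\|V(C)\times V(F)\|=O(n^{-4P-1}).\tag{B.8}$$

**Only three success patterns remain.** From now on, $s_b$ denotes the counts of $C$. One component of the cross product is $\zeta^2$ times

$$\det(Y(C),Y(F))=\sum_{b,b'}\xi^{b+Db'}\big[(v\cdot s_b)(v\cdot N_{b'})-(v\cdot N_b)(v\cdot s_{b'})\big].\tag{B.9}$$

The numbers $\tau$ and $\xi$ have coprime degrees $2$ and $P$, so $\mathbb Q(\tau,\xi)$ has degree $2P$. The determinant is an algebraic integer in this field, and all its embeddings are $O(n^2)$. By (A.1), it is either zero or $\Omega(n^{-4P+2})$ in modulus. Equation (B.8) forces it to be zero.

The exponents $b+Db'$ are distinct and below $P$. The corresponding powers of $\xi$ are linearly independent over $\mathbb Q(\tau)$, so every bracket in (B.9) vanishes. Since $v\cdot N_0\ne0$, there is $\lambda=\lambda_0+\lambda_1\tau$, with $\lambda_0,\lambda_1\in\mathbb Q$, such that $v\cdot s_b=\lambda\,v\cdot N_b$ for all $b$. By (B.3) and injectivity,

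$$s_b=\lambda_0N_b+\lambda_1TN_b.$$

It follows that $\lambda_0Q(N_b)=\det(s_b,TN_b)$ and $\lambda_1Q(N_b)=\det(N_b,s_b)$ are integers for every $b$. The gcd condition in (B.4) gives $\lambda_0,\lambda_1\in\mathbb Z$.

Coordinatewise, $0\le s_0\le N_0$. By (B.6), this says that $0\le\lambda_0+\lambda_1f\le1$ for two numbers $f\in(0,1)$ that differ by more than $1/2$. Hence $|\lambda_1|\le1$, and

$$(\lambda_0,\lambda_1)\in\{(0,0),(1,0),(1,-1),(0,1)\}.$$

The first pair retains no success and gives a zero gradient. Thus $\lambda\in\{1,1-\tau,\tau\}$.

Since $Y(C)=\lambda Y(F)$, the other two components of the cross product have joint norm $\zeta|X(C)-\lambda X(F)|\,\|Y(F)\|$. Equation (B.8) therefore gives

$$X(C)-\lambda X(F)=o(1/n).\tag{B.10}$$

**Excluding $\lambda=1$.** In this case $C$ contains every success, and $\ell=L-(n-k)\ge1$. By (B.5),

$$X(C)-X(F)=H(w_A-w_B)(\varphi_C-L_A/L).$$

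If $\varphi_C=L_A/L$, then $L\mid\ell L_A$, so $L\mid(n-k)L_A$. This contradicts (B.4). Otherwise the two fractions differ by at least $1/(\ell L)\ge n^{-2}$. Then $|X(C)-X(F)|=\Omega(1/n)$, contradicting (B.10).

**Excluding $\lambda=1-\tau$.** Now $s_b=N_b-TN_b$. The subset retains a fraction $O(\eta)$ of type-$A$ successes and a fraction $1-O(\eta)$ of type-$B$ successes. Dividing (B.10) by $H$ gives

$$(1-\alpha)\big[x_B+w_B+\varphi_C(w_A-w_B)\big]=\Delta-\alpha(x+w)+O(\eta).$$

Substitute $(1-\alpha)x_B=m_+-\alpha x$, $\Delta=m_++m_-$, and (B.1). After division by $w_A-w_B$, this becomes

$$(1-\alpha)\varphi_C=\beta-\alpha\varphi+O(\eta).$$

For small $\eta$, the right side is negative by (B.2). This is impossible.

**The selected scale.** Every maximizer therefore has $s_b=TN_b$. It satisfies (B.7), and $V(C)=\tau V(F)+o(1)$ by (B.10). Equation (1) yields

$$g_C=\tau\frac Hh\frac{\psi(h/k)}{\psi(H/n)}\,g_F+o(1).$$

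The scalar equals $\tau_0\psi(u)\Delta/\alpha+O(\eta)=\psi(u)(x+w)+O(\eta)$. Also $\|g_F\|=1+O(\eta)$. Taking $\eta$ small proves the claim about $C$.

**A reconstruction witness.** Multiply the count of each response by $k/n$, and round up or down so that the total is $k$. The response frequencies in this subset differ from those in $F$ by $O(1/n)$. By (1), the gradient is a smooth function of these finitely many frequencies near their population values. Hence $R(S_\star)=O(n^{-2})$. □

### B.3 The matching upper bound

*Proof of Theorem 2(b).* Given $H$, the two class means have mean squared errors at most $G^2/H$ and $G^2/L$. By Chebyshev's inequality, with probability $1-O(n^{-1/2})$,

$$|H/n-p|,\quad\|\bar z_F^+-m_+e\|,\quad\|\bar z_F^-+m_-e\|\ \le\ n^{-1/4}.$$

This estimate and those below are uniform over $\mathcal P(p,G)$. On this event, $g_F=e+o(1)$.

Sample $\lfloor kH/n\rfloor$ successes without replacement, and complete the subset with uniformly sampled failures. Each retained class mean estimates its full-group counterpart with mean squared error $O(1/n)$. The reward means differ by at most $1/k$. Equation (1) therefore gives $\mathbb E_SR(S)=O(1/n)$.

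In particular, every cosine maximizer has angle $o(1)$ to $e$. Since $\|g_C\|\le aG$, we get $g_C=\rho e+o(1)$ with $\rho=\langle g_C,e\rangle\ge0$. Put $u=h/k$, $x=\langle\bar z_C^+,e\rangle$, and $w=-\langle\bar z_C^-,e\rangle$. Then $\rho=\psi(u)(x+w)$ and $|x|,|w|\le G$. The score bound on discarded responses gives

$$|H\langle\bar z_F^+,e\rangle-hx|\le(H-h)G,\qquad|L\langle-\bar z_F^-,e\rangle-\ell w|\le(L-\ell)G.$$

Dividing by $H$ and $L$ shows that (2) holds up to $o(1)$. Along any sequence of policies, groups in this event, and maximizers, every limit point of $(u,x,w)$ is thus admissible. By compactness, $\operatorname{dist}(\rho,\mathcal I)\to0$ uniformly. □

*Proof of Theorem 2(c).* The inclusion $\mathcal I\subseteq[0,aG]$ follows from $\psi\le a/2$. If $\kappa\le\min(p,1-p)$, then $(0,m_+,m_-)$ is admissible and gives scale $0$. At $u=1/2$, both retention fractions are at most $1/2$. The triple $(1/2,G,G)$ therefore satisfies (2) and gives scale $aG$. Since $\mathcal I$ is an interval, the claim follows. □

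### B.4 Isotropic noise

*Proof of Theorem 4.* With probability tending to one, all sampled labels $j$ are distinct and the frequencies of $(q,\Xi)$ are within $n^{-1/4}$ of their probabilities. On this event, write $g_S=(X_S,t\,y_S)$ in orthonormal coordinates. Here $y_S\in\mathbb R^n$ holds the coefficients of the scores in Equation (1). We have $\sigma_F\to1/2$ and $X_F\to a$.

Put $a_S=\sigma_S/(\sigma_S+\varepsilon)$ and $\kappa_n=k/n$. Since $\sum_{i\in S}(q_i-\mu_S)(q_i-\mu_F)=k\sigma_S^2$,

$$\|y_S\|^2=\frac{a_S^2}k,\qquad\|y_F\|^2=\frac{a_F^2}n,\qquad\langle y_S,y_F\rangle=\frac{a_S\sigma_S}{n(\sigma_F+\varepsilon)}.$$

For $\rho=X_S/X_F>0$, define $\Phi(S)=n\|y_S/\rho-y_F\|^2$. Complete the square and use $a_F\to a$ and $1/(\sigma_F+\varepsilon)\to2a$. Uniformly in $S$,

$$\Phi(S)=a^2(1-\kappa)+\kappa a^2(1-4\sigma_S^2)+\frac1{\kappa_n}\left(\frac{a_S}\rho-\frac{\kappa_n\sigma_S}{\sigma_F+\varepsilon}\right)^2+o(1).\tag{B.11}$$

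Consider directions within $o(1)$ of $e_0$. The angle between two of them is $1+o(1)$ times the distance between their representatives with first coordinate $1$. For such a subset,

$$\angle(g_S,g_F)=(1+o(1))\frac{t}{X_F}\sqrt{\Phi(S)/n}.\tag{B.12}$$

Retain a fraction $f(\Xi)$ of each $(q,\Xi)$ cell, changing $o(n)$ responses to reach size $k$. By (4), this subset has $\sigma_S\to1/2$ and $\rho\to1/\kappa$. Hence $\Phi\to a^2(1-\kappa)$, and its angle is $O(n^{-1/2})$.

The direction of $g_F$ is within $O(n^{-1/2})$ of $e_0$. Every subset in the theorem therefore has the same property, and (B.12) applies to it. Comparison with the preceding subset gives

$$\Phi(S)\le(1+\eta)^2a^2(1-\kappa)+o(1).$$

The second and third terms of (B.11) are nonnegative, so both are $O(\eta)$ for large $n$. The second gives $\sigma_S=1/2-O(\eta)$ and $a_S=a-O(\eta)$. The third then gives $1/\rho=\kappa+O(\sqrt\eta)$.

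The noise components tend to zero, so $g_S=\rho g_F+o(1)$. This proves the norm estimate. Letting $\eta\downarrow0$ gives the limit of $R(C)$. Finally, retaining a fraction $\kappa+o(1)$ of every cell gives $\rho\to1$, so $R(S_\star)\to0$. □

### B.5 Even groups

*Proof of Proposition 5.* Let $n_j$ count response $j$, which has probability $\pi_j$. The probability that all counts are even is

$$\mathbb E\prod_{j=1}^m\frac{1+(-1)^{n_j}}2=2^{-m}\sum_{s\in\{-1,1\}^m}\Big(\sum_j\pi_js_j\Big)^n.$$

Since $n$ is even, every summand is nonnegative, and the two constant sign vectors each contribute $1$. The probability is thus at least $2^{1-m}$. On this event, keeping half the copies of each response preserves all frequencies, so $g_S=g_F$. □
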